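# A minimax theorem for functions with noncompact weakly convex level sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether compactness in the Repovš–Semenov minimax theorem for paraconvex level sets can be replaced, in Hilbert space, by boundedness, as it can for convex level sets. It cannot, however small the positive paraconvexity constant. For bounded functions whose level sets are $R$-weakly convex and lie in balls of radius less than $R$, we find a substitute for compactness: a saddle point exists if the modulus of continuity is $O(\log^{-2}(1/s))$. The exponent $2$ cannot be lowered.

*Keywords:* Minimax theorem; Paraconvexity; Weakly convex set; Hilbert space; Modulus of continuity

## 0. Introduction

By the *level sets* of a function $f:X\times Y\to\mathbb R$ we mean the sets
$$\{y\in Y: f(x_0,y)\le t\},\qquad \{x\in X: f(x,y_0)\ge t\},$$
where $x_0\in X$, $y_0\in Y$ and $t\in\mathbb R$. Sion's theorem [10] gives the equality
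$$\sup_{x\in X}\inf_{y\in Y}f(x,y)=\inf_{y\in Y}\sup_{x\in X}f(x,y)\tag{0.1}$$
when $X$, $Y$ and all level sets are convex and compact. Repovš and Semenov [9] proved (0.1) for AR compacta in a Banach space, assuming that the nonempty level sets are compact and uniformly paraconvex.

In a Hilbert space Sion's theorem can be applied in the weak topology, so convex level sets need only be closed and bounded. *Does the same hold for paraconvex level sets, at least when they are very close to being convex?* Such sets need not be weakly closed, as a small cap of a sphere shows. The fixed point argument of [9] also fails without compactness.

The answer is negative, even for $R$-weakly convex level sets in the unit ball with $R$ arbitrarily large. The function of nonconvexity of such a set is at most $\min\{r,1\}/R$. For these level sets, however, a very weak continuity assumption restores the theorem. Among the moduli of continuity $\log^{-\gamma}(1/s)$, those which guarantee (0.1) for bounded functions are exactly those with $\gamma\ge2$ (Theorems 1.4 and 1.5).

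The exponent comes from counting lattice paths. We bound the gap in (0.1) by the gaps on smaller pairs of balls, squaring one of the two radii at each step. Squaring both radii $n$ times produces $\binom{2n}{n}$ terms, while $\log(1/s)$ grows like $2^n$. The same paths are used to build the counterexample.

Besides [9], the closest earlier results known to us are due to Ivanov. He obtained a minimax theorem for a class of problems with smooth level sets and strongly convex constraints [5], and a saddle point theorem under strong and weak convexity assumptions on functions [6]. We assume neither smoothness nor strong convexity.

Our positive proof adapts Michael's successive approximations [8] and Browder's partition of unity argument [3]. The counterexample starts from a theorem of Lin and Sternfeld [7]. Its repeated subdivision of an interval of values is in the spirit of Whitney's example [12].

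## 1. Preliminaries

All Hilbert spaces are real. Balls are closed unless stated otherwise, and may have radius zero. If $C$ is a ball, then $C^\eta$ is the concentric ball with radius increased by $\eta$.

**Definition 1.1** ([8,9]). The *function of nonconvexity* $\alpha_S(r)$ of a nonempty closed set $S$ is the supremum of $\operatorname{dist}(z,S)/r$ over all open balls $D$ of radius $r$ and all $z\in\operatorname{conv}(S\cap D)$. The set $S$ is *$\alpha$-paraconvex* if $\alpha_S(r)<\alpha$ for all $r>0$.

**Definition 1.2.** A closed subset $S$ of a Hilbert space is *$R$-weakly convex* if every $y$ with $0<\operatorname{dist}(y,S)<R$ has a nearest point $p\in S$, and the open ball of radius $R$ centered at $p+R(y-p)/\|y-p\|$ misses $S$. The empty set is allowed.

This is a standard form of weak convexity in the sense of Vial, also called proximal smoothness [2,4,11]. If such a set is nonempty and lies in a ball of radius $a<R$, then
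$$\alpha_S(r)\le \min\{r,a\}/R.$$
Estimates of this kind are well known [1,2], and this one also follows from Lemma 2.1 below.

We shall use the following result from [7].

**Theorem 1.3.** *Every noncompact closed convex subset $K$ of a Banach space admits a Lipschitz mapping $g_0:K\to K$ with $\inf_{\xi\in K}\|\xi-g_0(\xi)\|>0$.*

For $f:X\times Y\to\mathbb R$ put
$$\omega_1(s)=\sup\{|f(x,y)-f(x',y)|:\ x,x'\in X,\ \|x-x'\|\le s,\ y\in Y\},$$
and define $\omega_2$ similarly for the second variable. A *saddle point* is a pair $(x^*,y^*)$ such that $f(x,y^*)\le f(x^*,y)$ for all $x,y$. Its existence implies (0.1).

**Theorem 1.4.** *Let $0<r<R$, let $X$ and $Y$ be nonempty subsets of Hilbert spaces, and let $f:X\times Y\to\mathbb R$ be bounded. Suppose that:*

1. *each of $X$ and $Y$ lies in a ball of radius $r$; and*
2. *all level sets of $f$ are $R$-weakly convex.*

*Put $r_k=R(r/R)^{2^k}$. Then for all integers $m,n\ge1$,*
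$$\inf_Y\sup_X f-\sup_X\inf_Y f\ \le\ 2\binom{m+n}{m}\bigl(\omega_1(3r_m)+\omega_2(3r_n)\bigr).\tag{1.1}$$
*If the right-hand side has infimum zero, then $f$ has a saddle point. This is the case if $\omega_1(s)$ and $\omega_2(s)$ are $O(\log^{-2}(1/s))$ as $s\to0$.*

**Theorem 1.5.** *For every $R>1$ and $0<\gamma<2$ there exist closed convex subsets $X,Y$ of the unit ball of $\ell_2$ and a function $f:X\times Y\to[0,1]$ such that:*

1. *all level sets of $f$ are $R$-weakly convex;*
2. *$\omega_1(s)$ and $\omega_2(s)$ are $O(\log^{-\gamma}(1/s))$ as $s\to0$; and*
3. *$\min_y f(x,y)=0$ for every $x$, and $\max_x f(x,y)=1$ for every $y$.*

The restriction $r<R$ in Theorem 1.4 is necessary: consider $f(x,y)=xy$ on $\{-R,R\}^2$.

## 2. Three lemmas

Let $D$ be a ball with center $o$ and radius $a<R$. For $y\in D$ let $D[y]$ be the ball with center $y$ and radius
$$\rho(y)=R-\sqrt{R^2-a^2+\|y-o\|^2}.$$
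This radius is at most $\kappa(a)=R-\sqrt{R^2-a^2}$, and $\kappa(a)<a^2/R$ for $a>0$.

**Lemma 2.1.** *We have $D[y]\subset D$. If $S$ is $R$-weakly convex, then*
$$\{y\in D: D[y]\cap S\ne\emptyset\}$$
*is closed and convex. In particular, it contains $\operatorname{conv}(S\cap D)$.*

**Proof.** Let $u=\|y-o\|$. The identity
$$R^2-a^2+u^2-(R-a+u)^2=2(a-u)(R-a)\ge0$$
gives $\rho(y)\le a-u$, so $D[y]\subset D$.

We may assume $S\neq\emptyset$. Put $Z=\{z:\operatorname{dist}(z,S)\ge R\}$. If $D[y]$ meets $S$, then $\|y-z\|\ge R-\rho(y)$ for all $z\in Z$. Suppose that $D[y]$ misses $S$. Then $d=\operatorname{dist}(y,S)>\rho(y)$, since distances less than $R$ are attained. Either $y\in Z$, or Definition 1.2 provides $z\in Z$ with $\|y-z\|=R-d$. In both cases the preceding inequality fails for some $z\in Z$.

Thus the set in question is given within $D$ by the inequalities
$$\|y-z\|^2-\|y-o\|^2\ge R^2-a^2,\qquad z\in Z.$$
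They are affine in $y$. $\square$

The other two lemmas are needed for the counterexample. Put
$$\Delta=\Bigl\{\xi\in\ell_2:\ \xi_i\ge0,\ \sum_i\xi_i\le1\Bigr\}.$$
This set is closed, convex and noncompact, and has diameter $\sqrt2$. A mapping on a set is called *smooth* if it is $C^\infty$ near that set. Its $C^2$-norm is the largest of the suprema, over the set itself, of the norms of its derivatives of orders $0,1,2$.

Fix an integer $\nu\ge1$. Consider arrays $\xi=(\xi_{k\mu})$ of points of $\Delta$, where $k\ge0$ and $1\le\mu\le\nu$. We call $k$ the *rank* of $\xi_{k\mu}$. Let $\xi_{<k}$ consist of the entries of rank less than $k$, with the norm of the Hilbert sum. We shall study sets of arrays of the form
$$\Bigl\{\xi:\ \sum_{k,\mu}a_{k\mu}(\xi_{<k})\,\|\xi_{k\mu}-h_{k\mu}\|^2\le t\Bigr\},\qquad h_{k\mu}\in\Delta,\quad a_{k\mu}>0.\tag{2.1}$$

**Lemma 2.2.** *Given $\nu$ and $M,R\ge1$, there is a decreasing sequence $s_k>0$ with $\log(1/s_k)=O(2^k)$ such that the mapping $J\xi=(s_k\xi_{k\mu})$ has the following properties.*

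1. *Its range is a closed convex subset of the unit ball of the Hilbert sum.*
2. *The image of (2.1) is $R$-weakly convex whenever all $a_{k\mu}$ and $1/a_{k\mu}$ are smooth with $C^2$-norms at most $M_k=e^{M(k+1)^2}$.*

**Proof.** Define
$$L_k=M_k^2\Bigl(1+2\nu\sum_{l<k}L_l\Bigr),\qquad s_0=\frac1{2\nu},\qquad s_k=\frac{s_{k-1}^2}{2^{k+2}\nu RL_k}.$$
Then $\log L_k=O(k^3)$, so the sequence $2^{-k}\log(1/s_k)$ has summable increments. Also $s_k\le 2^{-k}s_0$, which gives (1).

Let $S$ be the image of (2.1). It is closed, because the terms of the series are continuous and nonnegative. We first show that
$$\operatorname{dist}\bigl((1-\tau)p+\tau q,S\bigr)\le\frac{\tau(1-\tau)}{2R}\|p-q\|^2\qquad(p,q\in S,\ 0\le\tau\le1).\tag{2.2}$$

Let $\xi$ be a random array equal to $J^{-1}p$ and $J^{-1}q$ with probabilities $1-\tau$ and $\tau$. Put
$$\bar\xi=\mathbb E\xi,\qquad \sigma_k^2=\sum_\mu\mathbb E\|\xi_{k\mu}-\bar\xi_{k\mu}\|^2,\qquad V_k=\sum_{l<k}\sigma_l^2,$$
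and define an array $z$ by
$$z_{k\mu}=h_{k\mu}+\frac{\bar\xi_{k\mu}-h_{k\mu}}{1+L_kV_k}.$$
Then $\|z_{k\mu}-\bar\xi_{k\mu}\|\le2L_kV_k$, and hence $\|z_{<k}-\bar\xi_{<k}\|\le2\nu V_k\sum_{l<k}L_l$.

Write $a=a_{k\mu}$ and $b=1/a$. Taylor's formula gives
$$\mathbb E\,b(\xi)\le b(\bar\xi)+M_kV_k\le b(z)+M_kV_k\Bigl(1+2\nu\sum_{l<k}L_l\Bigr).$$
Therefore $a(z)\,\mathbb E\,b(\xi)\le1+L_kV_k$. By the Cauchy–Schwarz inequality,
$$\|\bar\xi_{k\mu}-h_{k\mu}\|^2\le\mathbb E\,b(\xi)\cdot\mathbb E\bigl[a(\xi)\|\xi_{k\mu}-h_{k\mu}\|^2\bigr].\tag{2.3}$$
It follows that
$$a(z)\|z_{k\mu}-h_{k\mu}\|^2\le\mathbb E\bigl[a(\xi)\|\xi_{k\mu}-h_{k\mu}\|^2\bigr].$$
Summing over $k$ and $\mu$, we obtain $Jz\in S$. Moreover,
$$\|Jz-J\bar\xi\|\le\sum_l\sigma_l^2\sum_{k>l}2\nu s_kL_k\le\frac1{2R}\sum_l s_l^2\sigma_l^2=\frac{\tau(1-\tau)}{2R}\|p-q\|^2.$$
This proves (2.2).

The passage from (2.2) to weak convexity is standard (cf. [2]). Let $0<d=\operatorname{dist}(y,S)<R$, let $(p_i)$ be a minimizing sequence, and put $h=\|p_i-p_j\|/2$. By (2.2) and the parallelogram law, as $i,j\to\infty$,
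$$d\le\sqrt{d^2-h^2+o(1)}+\frac{h^2}{2R}\le d-\frac{h^2}{2d}+\frac{h^2}{2R}+o(1).$$
So $(p_i)$ converges to a nearest point $p$. Put $e=(y-p)/d$. For $q\in S$, (2.2) gives
$$d\le\|y-p-\tau(q-p)\|+\frac{\tau}{2R}\|q-p\|^2.$$
Differentiating at $\tau=0$ yields $\langle e,q-p\rangle\le\|q-p\|^2/(2R)$. This is equivalent to $\|q-p-Re\|\ge R$. $\square$

**Lemma 2.3.** *There exist $\delta\in(0,1)$ and a smooth mapping $g:\Delta\to\Delta$ with finite $C^2$-norm such that*
$$\max\{\|y-x\|^2,\ \|x-g(y)\|^2\}\ge\delta\qquad(x,y\in\Delta).$$

**Proof.** It suffices to approximate uniformly the mapping $g_0:\Delta\to\Delta$ of Theorem 1.3 by smooth self-mappings of finite $C^2$-norm. Take a smooth function $\varphi\ge0$ supported in $(-1,1)$, equal to $1$ on $[-1/4,1/4]$, whose integer translates sum to $1$. For $\eta>0$ and each finitely supported integer sequence $j=(j_i)$ put
$$\varphi_j(\xi)=\prod_i\varphi(\xi_i/\eta-j_i).$$

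A point of $\Delta$ has at most $8/\eta$ coordinates exceeding $\eta/8$. Hence in its $\eta/8$-neighborhood at most $3^{8/\eta}$ functions $\varphi_j$ are nonzero, each has at most $8/\eta$ nonconstant factors, and their sum is $1$.

Choose $\xi^j\in\Delta$ with $\varphi_j(\xi^j)>0$ if possible, and put $\xi^j=0$ otherwise. The mapping $g=\sum_j\varphi_j\,g_0(\xi^j)$ is smooth, has finite $C^2$-norm, and sends $\Delta$ into itself. If $\xi\in\Delta$ and $\varphi_j(\xi)>0$, then
$$\|\xi-\xi^j\|_2^2\le\|\xi-\xi^j\|_\infty\|\xi-\xi^j\|_1\le4\eta.$$
Thus $\|g-g_0\|\le2\sqrt\eta\,\operatorname{Lip}(g_0)$ on $\Delta$. $\square$

## 3. Proof of Theorem 1.4

Since $f$ is bounded, $X$ and $Y$ are themselves level sets, and so they are $R$-weakly convex. Fix $m,n$ and put
$$\varepsilon=2\omega_1(3r_m)+2\omega_2(3r_n),\qquad N_{ij}=\binom{m-i+n-j}{m-i}.$$
Call a pair of balls $(C,D)$ *$c$-good* if $C$ meets $X$, and for every $y\in D\cap Y$ there is $x\in C\cap X$ with $f(x,y)\ge c$.

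We claim that the following holds for $0\le i\le m$ and $0\le j\le n$.

> $(\ast)_{ij}$ Let $(C,D)$ be $c$-good, with radii at most $r_i$ and $r_j$ respectively. Then for every $\eta>0$ and $d<c-N_{ij}\varepsilon$ there is $x\in C^\eta\cap X$ such that $f(x,\cdot)>d$ on $D\cap Y$.

If $D\cap Y=\emptyset$ or $i=m$, any $x\in C\cap X$ will do. If $j=n$, take $y_0\in D\cap Y$ and $x\in C\cap X$ with $f(x,y_0)\ge c$.

We proceed by downward induction on $j$. Let $i<m$ and $j<n$, and assume $(\ast)_{k,j+1}$ for all $k$. Since
$$N_{ij}=1+\sum_{k=i}^{m-1}N_{k,j+1},$$
there are numbers $c_i,\dots,c_m$ with
$$c_i=c,\qquad c_{k+1}<c_k-N_{k,j+1}\varepsilon,\qquad c_m>d+\varepsilon.$$
As $r_{k+1}=r_k^2/R$, we can choose $\tau>0$ such that $m\tau\le\eta$, $r+\tau<R$, and $\kappa(r_k+\tau)\le r_{k+1}$ for all $k<m$.

Give $D$ the weak topology, in which it is compact. We construct balls $C_k(y)$, for $y\in D$ and $i\le k\le m$, such that:

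- (i) the center (in norm) and the radius of $C_k(y)$ depend continuously on $y$;
- (ii) $C_k(y)$ has radius at most $r_k$ and lies in $C^{(k-i)\tau}$;
- (iii) the pair $(C_k(y),D[y])$ is $c_k$-good.

Start with $C_i(y)=C$, and suppose that $C_k$ has been constructed. For $v\in D$ the radius of $D[v]$ is at most $r_{j+1}$. So $(\ast)_{k,j+1}$ gives $x_v\in C_k(v)^{\tau/2}\cap X$ with $f(x_v,\cdot)>c_{k+1}$ on $D[v]\cap Y$. Let $U_v$ consist of all $y\in D$ such that
$$x_v\in\operatorname{int}C_k(y)^\tau,\qquad D[y]\cap\{y'\in Y:f(x_v,y')\le c_{k+1}\}=\emptyset.$$
By (i) and Lemma 2.1, $U_v$ is a weakly open neighborhood of $v$. Take a finite partition of unity $(\lambda_v)$ subordinate to this covering, and put
$$E(y)=C_k(y)^\tau,\qquad s(y)=\sum_v\lambda_v(y)x_v,\qquad C_{k+1}(y)=E(y)[s(y)].$$

Property (i) follows from the formula for the radius. Property (ii) follows from Lemma 2.1 and the choice of $\tau$. The points $x_v$ with $\lambda_v(y)>0$ lie in $E(y)\cap X$, so $C_{k+1}(y)$ meets $X$ by Lemma 2.1. For each $y'\in D[y]\cap Y$ these points also lie in $\{x:f(x,y')\ge c_{k+1}\}$. By the same lemma, $C_{k+1}(y)$ meets this level set. This proves (iii) and completes the construction.

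Suppose that the conclusion of $(\ast)_{ij}$ fails. By (ii) and (iii), for each $v\in D$ we can then choose $z_v\in C_m(v)\cap X$ and $w_v\in D\cap Y$ with $f(z_v,w_v)\le d$. Cover $D$ by the weakly open sets on which the center of $C_m(y)$ is at distance less than $r_m$ from that of $C_m(v)$. Let $(\mu_v)$ be a finite subordinate partition of unity.

Brouwer's theorem, applied on the convex hull of the finitely many points $w_v$ involved, gives
$$y=\sum_v\mu_v(y)w_v$$
for some $y\in D$. Pick $x\in C_m(y)\cap X$. Whenever $\mu_v(y)>0$ we have $\|x-z_v\|\le3r_m$, and so $f(x,w_v)\le d+\omega_1(3r_m)$. Lemma 2.1 yields $y'\in D[y]\cap Y$ with $f(x,y')\le d+\omega_1(3r_m)$. By (iii), some $x'\in C_m(y)\cap X$ satisfies
$$c_m\le f(x',y')\le d+2\omega_1(3r_m)\le d+\varepsilon.$$
This contradicts the choice of $c_m$ and proves the claim.

Put $\psi(y)=\sup_Xf(\cdot,y)$ and apply $(\ast)_{00}$ with $C\supset X$. For every ball $D$ of radius at most $r$ which meets $Y$, we get
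$$\inf_{D\cap Y}\psi\le\sup_X\inf_{D\cap Y}f+N_{00}\varepsilon.\tag{3.1}$$
Taking $D\supset Y$ proves (1.1).

Now assume that the right-hand side of (1.1) has infimum zero. Then (3.1) holds without its last term. Let $b$ be the common value in (0.1). We construct nested balls $D_k$ of radii at most $r_k$ with $\inf_{D_k\cap Y}\psi=b$, starting with $D_0\supset Y$. By Lemma 2.1, the sets
$$\bigl\{y\in D_k:\ D_k[y]\text{ meets }\{f(x,\cdot)\le t\}\bigr\},\qquad x\in X,\ t>b,$$
are weakly compact. Any finitely many of them contain a point of $D_k\cap Y$ at which $\psi$ is close enough to $b$. Hence they all have a common point $y_k$. For $D_{k+1}=D_k[y_k]$ we have $\sup_X\inf_{D_{k+1}\cap Y}f\le b$, and (3.1) gives $\inf_{D_{k+1}\cap Y}\psi=b$.

The balls $D_k$ shrink to a point $y^*$. Since the level sets are closed, $y^*\in Y$ and $f(\cdot,y^*)\le b$. Applying the same argument to $-f$ with the variables interchanged gives $x^*\in X$ with $f(x^*,\cdot)\ge b$. So $(x^*,y^*)$ is a saddle point.

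Finally, if both moduli are $O(\log^{-2}(1/s))$, then for $m=n$ the right-hand side of (1.1) is $O\bigl(4^{-n}\binom{2n}{n}\bigr)=O(n^{-1/2})$. $\square$

## 4. Proof of Theorem 1.5

Fix $m,n\ge1$ and put $N=\binom{m+n}{m}$. A *cell* is a pair of integers $e=(i,j)$ with $0\le i<m$ and $0\le j<n$. With $\delta$ from Lemma 2.3, let $K$ be the compact set of all $(p,q)=(p_e,q_e)_e\in[0,2]^{2mn}$ such that $\max\{p_e,q_e\}\ge\delta$ for every cell $e$.

One may regard $p_e$ and $q_e$ as errors made by the minimizing and the maximizing player, respectively. The next lemma turns these errors into probabilities $P$ and $Q$ of losing a round. The probability of a draw is of order $1/N$.

**Lemma 4.1.** *There are smooth functions $P,Q\ge0$ on $K$ with the following properties.*

1. *$P=0$ if $p=0$, and $Q=0$ if $q=0$.*
2. *$\frac1{N+3}\le1-P-Q\le\frac4{N+3}$.*
3. *For all $t\in\mathbb R$,*
$$\theta(t,p,q)\,(t-P)=t-\sum_ea_e(t,q)\,p_e,\tag{4.1}$$
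*where $\theta$, $a_e$ and their reciprocals are smooth and positive, with finite $C^2$-norms on $\mathbb R\times K$. The function $a_{(i,j)}$ depends only on $t$ and on the $q_{(i',j')}$ with $j'<j$.*
4. *The analogue of (3) holds for $Q$, with $p,q$ interchanged and with $i'<i$ in place of $j'<j$.*

**Proof.** Consider paths which start at $(0,0)$, make horizontal steps $(i,j)\to(i+1,j)$ and vertical steps $(i,j)\to(i,j+1)$, and stop when $i=m$ or $j=n$. There are $N$ of them. Identify a step of a path with the cell from which it starts.

Order the paths lexicographically as $\pi_1,\dots,\pi_N$, horizontal before vertical. Then $\pi_\ell$ and $\pi_{\ell+1}$ agree until a *branching cell*, which $\pi_\ell$ leaves horizontally and $\pi_{\ell+1}$ vertically.

Put
$$w=m+n,\qquad\beta=\frac{\delta}{4wN},\qquad u_\ell=\beta^{N+1-\ell},\qquad v_\ell=\beta^\ell.$$
Let $\chi$ be smooth and nonincreasing, equal to $1$ on $(-\infty,1/2]$ and to $0$ on $[1,\infty)$. Taking all steps along $\pi_\ell$, define
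$$A_\ell=\sum_{e\text{ horizontal}}\frac{p_e}{u_\ell}\prod_{\substack{e'\text{ vertical}\\ \text{before }e}}\chi\Bigl(\frac{q_{e'}}{v_\ell}\Bigr),\qquad
B_\ell=\sum_{e\text{ vertical}}\frac{q_e}{v_\ell}\prod_{\substack{e'\text{ horizontal}\\ \text{before }e}}\chi\Bigl(\frac{p_{e'}}{u_\ell}\Bigr).$$
We claim that on $K$:

- (i) $\min\{A_\ell,B_\ell\}\le w$;
- (ii) $A_{\ell+1}\le A_\ell$ and $B_\ell\le B_{\ell+1}$ for $\ell<N$;
- (iii) $\max\{A_\ell,B_{\ell+1}\}>2wN$ for $\ell<N$.

To prove (i), find the first step of $\pi_\ell$ which is horizontal with $p_e\ge u_\ell$ or vertical with $q_e\ge v_\ell$. If it is horizontal, the earlier terms of $B_\ell$ are at most $1$ and the later ones vanish. If it is vertical, the same holds for $A_\ell$. If there is no such step, both sums are at most $w$.

For (ii), the terms of $A_{\ell+1}$ on the common part of the two paths do not exceed the corresponding terms of $A_\ell$. Let $e$ be the branching cell, and let $\Omega$ be the product of $\chi(q_{e'}/v_\ell)$ over the vertical steps before $e$. The remaining terms of $A_{\ell+1}$ total at most
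$$2w\,\Omega\,\chi(q_e/v_{\ell+1})/u_{\ell+1}.$$
This vanishes unless $q_e<v_{\ell+1}<\delta$. In that case $p_e\ge\delta$, and the total is at most $\Omega p_e/u_\ell$, which is the term of $A_\ell$ at $e$. The inequality for $B_\ell$ is symmetric.

For (iii), suppose that both numbers are at most $2wN$, and hence at most $1/(2\beta)$. Move along the common part of the paths, assuming inductively that all factors $\chi$ met so far in $A_\ell$ and $B_{\ell+1}$ equal $1$. At a horizontal step we get $p_e\le u_\ell/(2\beta)=u_{\ell+1}/2$. At a vertical step we get $q_e\le v_{\ell+1}/(2\beta)=v_\ell/2$. So the next factor also equals $1$. At the branching cell both estimates hold, which contradicts $\max\{p_e,q_e\}\ge\delta$.

Put $A_{N+1}=0$ and
$$A(t)=\sum_{\ell=1}^N\chi(t-\ell)(A_\ell-A_{\ell+1}),\qquad \Psi(t)=\frac{A(t)}{2w}+\frac1{4mn}\sum_ep_e.$$
Then $A(\ell)=A_\ell$ for $1\le\ell\le N+1$, and the second term of $\Psi$ is at most $1/2$. By (ii), $\Psi$ is nonincreasing in $t$. Hence the equation $t=\Psi(t)$ has a unique root $P^*\in[0,N+1]$. It is smooth in $(p,q)$ by the implicit function theorem, and it vanishes if $p=0$. Define $Q^*$ in the same way, with $B_{N+1-\ell}$ in place of $A_\ell$ and $\sum q_e$ in place of $\sum p_e$.

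If $A_\ell\le w$, then $\Psi(\ell)\le1$, and so $P^*\le\ell$. If $P^*\le\ell\le N$, then $\Psi(\ell)\le N$, and so $A_\ell\le2wN$. Together with the symmetric statements, (i) and (iii) give
$$P^*>\ell\ \Longrightarrow\ Q^*\le N+1-\ell\qquad(1\le\ell\le N),$$
$$P^*\le\ell\ \Longrightarrow\ Q^*>N-\ell\qquad(1\le\ell<N).$$
Use the first implication with $\ell=\lceil P^*\rceil-1$ and the second with $\ell=\max\{1,\lceil P^*\rceil\}$. We obtain
$$N-1\le P^*+Q^*\le N+2.$$
When an index falls outside its range, the corresponding inequality is immediate from $0\le Q^*\le N+1$. Thus $P=P^*/(N+3)$ and $Q=Q^*/(N+3)$ satisfy (1) and (2).

Finally,
$$t-\Psi(t)=(t-P^*)\Bigl(1-\int_0^1\Psi'\bigl(P^*+\sigma(t-P^*)\bigr)\,d\sigma\Bigr).$$
The last factor is at least $1$ and has finite $C^2$-norm on $\mathbb R\times K$. The function $A(t)$ is a convex combination of $A_1,\dots,A_{N+1}$ with weights depending only on $t$. So $\Psi(t)$ is linear in $p$, with smooth coefficients which are at least $1/(4mn)$ and have finite $C^2$-norms. A vertical step preceding the cell $(i,j)$ starts from a cell $(i',j')$ with $j'<j$. Replacing $t$ by $(N+3)t$ and dividing by $N+3$ now gives (3). Property (4) is symmetric. $\square$

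We now repeat the round until it is not drawn. Let $x=(x_{k,e})$ and $y=(y_{k,e})$ be arrays of points of $\Delta$, indexed by $k\ge0$ and by cells. For $e=(i,j)$, give $x_{k,e}$ the rank $km+i$ and $y_{k,e}$ the rank $kn+j$. Put
$$p_{k,e}=\|y_{k,e}-x_{k,e}\|^2,\qquad q_{k,e}=\|x_{k,e}-g(y_{k,e})\|^2.$$
By Lemma 2.3, $(p_k,q_k)\in K$. Let $P_k,Q_k$ be the values of $P,Q$ at this point, and put
$$W_k=1-P_k-Q_k,\qquad \Pi_k=\prod_{l<k}W_l,\qquad\lambda=\frac4{N+3}<1.$$
Define $f$ by the first of the formulas
$$f(x,y)=\sum_{k\ge0}\Pi_kP_k,\qquad 1-f(x,y)=\sum_{k\ge0}\Pi_kQ_k.\tag{4.2}$$
The second follows from $\Pi_k(P_k+Q_k)=\Pi_k-\Pi_{k+1}$ and $\Pi_k\le\lambda^k$.

If $y_{k,e}=x_{k,e}$ for all $k,e$, then $f=0$. If $x_{k,e}=g(y_{k,e})$ for all $k,e$, then $f=1$. This gives assertion (3) of the theorem.

To prove assertion (1), fix $x$ and $t\in[0,1]$. Put
$$T_k=\Pi_k^{-1}\Bigl(t-\sum_{l<k}\Pi_lP_l\Bigr),\qquad\Theta_k=\prod_{l<k}\theta(T_l,p_l,q_l)\,W_l.$$
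Then $f(x,y)\le t$ if and only if $T_k\ge0$ for all $k$. Since $W_kT_{k+1}=T_k-P_k$, formula (4.1) gives
$$\Theta_{k+1}T_{k+1}=\Theta_kT_k-\Theta_k\sum_ea_e(T_k,q_k)\,p_{k,e}.$$
Consequently,
$$f(x,y)\le t\iff\sum_{k,e}\Theta_k\,a_e(T_k,q_k)\,\|y_{k,e}-x_{k,e}\|^2\le t.$$
By Lemma 4.1(3), the coefficient attached to $y_{k,e}$ depends only on entries of $y$ of lower rank. So this set has the form (2.1).

The functions $P_l$, $W_l$ and $1/W_l$ have $C^2$-norms bounded uniformly in $l$ and $x$. By the product and chain rules, the $C^2$-norms of $T_k$, $\theta(T_k,p_k,q_k)^{\pm1}$ and $a_e(T_k,q_k)^{\pm1}$ are $e^{O(k+1)}$. Hence the coefficients above and their reciprocals have $C^2$-norms at most $e^{M(k+1)^2}$, with $M$ independent of $x$ and $t$. The rank of $y_{k,e}$ is at least $k$.

Lemma 2.2 therefore identifies the arrays $y$ with a closed convex subset $Y$ of the unit ball of a separable Hilbert space, in such a way that all these level sets are $R$-weakly convex. For $t\notin[0,1]$ the level set is empty or equal to $Y$. The second formula in (4.2) and Lemma 4.1(4) give $X$ in the same way, with the points $g(y_{k,e})$ as centers in (2.1).

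It remains to estimate the moduli. Let $s_l\ge\exp(-c2^l)$ be the scales used for $X$. The first $k$ terms of the series for $f$ involve only entries of $x$ of rank less than $km$. Each term is a product of at most $k$ factors with values in $[0,1]$, uniformly Lipschitz in these entries. The remaining terms total at most $\lambda^k$. Thus, for a constant $C$,
$$\omega_1(s)\le Ck^2\,s/s_{km}+\lambda^k.\tag{4.3}$$
For small $s$ take the largest $k$ with $c2^{km}\le\frac12\log(1/s)$. Then $s/s_{km}\le\sqrt s$, and $2^{km}$ is comparable to $\log(1/s)$. Arguing in the same way for $Y$, we conclude that for $\gamma_1,\gamma_2>0$,
$$\lambda\le\min\{2^{-\gamma_1m},2^{-\gamma_2n}\}\ \Longrightarrow\ \omega_i(s)=O\bigl(\log^{-\gamma_i}(1/s)\bigr),\quad i=1,2.\tag{4.4}$$
If $\gamma_1=\gamma_2=\gamma<2$ and $m=n$ is large, the hypothesis of (4.4) holds, because $\lambda=O(\sqrt n\,4^{-n})$. $\square$

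## 5. Some generalizations

Better continuity in one variable can compensate for worse continuity in the other. For $\gamma_1,\gamma_2>0$ put
$$E(\gamma_1,\gamma_2)=\frac1{\gamma_1}\log_2\Bigl(1+\frac{\gamma_1}{\gamma_2}\Bigr)+\frac1{\gamma_2}\log_2\Bigl(1+\frac{\gamma_2}{\gamma_1}\Bigr).$$

**Theorem 5.1.** *Consider bounded functions satisfying assumptions (1) and (2) of Theorem 1.4, with $\omega_i(s)=O(\log^{-\gamma_i}(1/s))$ for $i=1,2$. If $E(\gamma_1,\gamma_2)\le1$, every such function has a saddle point. If $E(\gamma_1,\gamma_2)>1$, then for $r=1$ and every $R>1$ some such function violates (0.1).*

**Proof.** Take $m=\lceil L/\gamma_1\rceil$ and $n=\lceil L/\gamma_2\rceil$, and let $L\to\infty$. By Stirling's formula, $\binom{m+n}{m}$ is comparable to $L^{-1/2}2^{LE}$. If $E\le1$, the right-hand side of (1.1) is $O(L^{-1/2})$. If $E>1$, the hypothesis of (4.4) holds for large $L$. $\square$

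Weak convexity in Theorem 1.4 cannot be relaxed to paraconvexity with a small constant, even for Hölder functions.

**Theorem 5.2.** *For every $\alpha\in(0,1)$ there exist a bounded closed convex set $X\subset\ell_2$ and a Hölder function $f:X\times X\to[0,1]$, with exponent depending on $\alpha$, such that all nonempty level sets are $\alpha$-paraconvex, $\sup\inf f=0$ and $\inf\sup f=1$.*

**Proof.** For $0<\varepsilon\le1/2$ let $X=\{(\varepsilon^k\xi_k)_{k\ge0}:\xi_k\in\Delta\}$. In the unscaled coordinates, define $f$ by (4.2) with
$$P_k=\tfrac18\|y_k-x_k\|^2,\qquad Q_k=\tfrac18\|x_k-g(y_k)\|^2.$$
Now $1/2\le W_k\le1-\delta/8$. As before, the two values in (0.1) are $0$ and $1$. The argument for (4.3) gives
$$\omega_i(s)\le Ck^2s\varepsilon^{-k}+(1-\delta/8)^k.$$
Taking $\varepsilon^k$ comparable to $\sqrt s$ shows that $f$ is Hölder.

Every level set $S$ has the form (2.1), with $\nu=1$ and $a_k=\Pi_k/8$. For some $M\ge1$ independent of $\varepsilon$ and $S$,
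$$|\log a_k(\xi)-\log a_k(\xi')|\le M\sum_{l<k}\|\xi_l-\xi'_l\|.$$
Let $\xi$ be a random array representing finitely many points of $S$ in a ball of radius $r$. Put $\bar\xi=\mathbb E\xi$ and $\sigma_l=\mathbb E\|\xi_l-\bar\xi_l\|$. Then
$$\|\xi_l-\bar\xi_l\|\le2r\varepsilon^{-l},\qquad\sum_l\varepsilon^{2l}\sigma_l^2\le4r^2.$$

Let $k_0$ be the least $k\ge1$ with $\varepsilon^{k-1}<4Mr$. Put $z_k=h_k$ for $k\ge k_0$. For $k<k_0$ define recursively
$$\eta_k=M\sum_{l<k}(\sigma_l+d_l),\qquad z_k=h_k+e^{-\eta_k}(\bar\xi_k-h_k),\qquad d_k=\|z_k-\bar\xi_k\|.$$
For $k<k_0$ we have $M\sum_{l<k}\|\xi_l-\bar\xi_l\|\le1$. Since $e^u\le1+2u$ on $[0,1]$, it follows that $a_k(z)\,\mathbb E[1/a_k(\xi)]\le e^{2\eta_k}$. By (2.3), the array $z$ represents a point of $S$.

Let $F=(\sum_{k<k_0}\varepsilon^{2k}d_k^2)^{1/2}$. Since $d_k\le2\eta_k$, Young's convolution inequality gives $F\le4M\varepsilon(2r+F)$. If $8M\varepsilon\le1$, then $F\le16M\varepsilon r$. The coordinates with $k\ge k_0$ contribute at most $4\varepsilon^{k_0}\le16M\varepsilon r$ to the distance between the points represented by $z$ and $\bar\xi$. Hence $\alpha_S(r)\le32M\varepsilon$, which is less than $\alpha$ for small $\varepsilon$. $\square$

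The Hölder exponent given by this proof tends to zero with $\alpha$. We do not know whether (0.1) holds for all Lipschitz functions on bounded subsets of a Hilbert space whose nonempty level sets are $\alpha$-paraconvex with a sufficiently small constant $\alpha$.

## References

[1] D. Attali, A. Lieutier, D. Salinas, Vietoris–Rips complexes also provide topologically correct reconstructions of sampled shapes, Comput. Geom. 46 (2013) 448–465.

[2] M.V. Balashov, D. Repovš, Weakly convex sets and modulus of nonconvexity, J. Math. Anal. Appl. 371 (2010) 113–127.

[3] F.E. Browder, The fixed point theory of multi-valued mappings in topological vector spaces, Math. Ann. 177 (1968) 283–301.

[4] F.H. Clarke, R.J. Stern, P.R. Wolenski, Proximal smoothness and the lower-$C^2$ property, J. Convex Anal. 2 (1995) 117–144.

[5] G.E. Ivanov, Weakly convex sets and their properties, Mat. Zametki 79 (2006) 60–86 (in Russian).

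[6] G.E. Ivanov, A saddle-point theorem for strongly and weakly convex functions, Izv. Math. 75 (2011) 73–100.

[7] P.K. Lin, Y. Sternfeld, Convex sets with the Lipschitz fixed point property are compact, Proc. Amer. Math. Soc. 93 (1985) 633–639.

[8] E. Michael, Paraconvex sets, Math. Scand. 7 (1959) 372–376.

[9] D. Repovš, P.V. Semenov, A minimax theorem for functions with possibly nonconnected intersections of sublevel sets, J. Math. Anal. Appl. 314 (2006) 537–545.

[10] M. Sion, On general minimax theorems, Pacific J. Math. 8 (1958) 171–176.

[11] J.-P. Vial, Strong and weak convexity of sets and functions, Math. Oper. Res. 8 (1983) 231–259.

[12] H. Whitney, A function not constant on a connected set of critical points, Duke Math. J. 1 (1935) 514–517.
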